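# Sharper Bounds for Ordering Pipelined Query Operators with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to arrange $n$ query operators, with independent selectivities and arbitrary precedence constraints, into a pipelined plan of least cost. For the *bottleneck* cost metric, Burge, Munagala and Srivastava gave an $O(n^5)$ algorithm. For the *sum* cost metric with selectivities at most 1, they ruled out an approximation ratio $n^\theta$ for a small $\theta>0$, assuming polynomial hardness of densest $k$-subgraph. We improve both results.

Under the bottleneck metric, we find an optimal plan with $O(n^4)$ arithmetic operations. For inputs of polynomial bit length, we come within a factor $1+1/\mathrm{poly}(n)$ in time $n^{3+o(1)}$. Under the sum metric with selectivities at most 1, we give an $O(n^{1/4+\epsilon})$-approximation, and show that the exponent $1/4$ is optimal under the Hypergraph Dense versus Random conjecture. If all selectivities are at most a constant below 1, we give a polynomial-time approximation scheme. Finally, if selectivities may exceed 1, then ratio $n$ is achievable, and we prove that ratio $n^{1-\epsilon}$ is NP-hard, even with unit costs.

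## 1. INTRODUCTION

A pipelined query passes a stream of data items through a collection of operators. Each operator has a *cost* per item and a *selectivity*, the average number of items it emits per item received. A filter has selectivity at most 1, while a one-to-many join may have a larger one. Precedence constraints arise when one operator needs an attribute produced by another.

Burge, Munagala and Srivastava [3] studied two objectives for such plans.

1. **Bottleneck Metric.** The operators run on different machines, as web services do. A plan is charged for its most heavily loaded operator.
2. **Sum Metric.** The operators share one machine. A plan is charged for their total load.

They solved the first problem in time $O(n^5)$. For the second they assumed selectivities at most 1. They showed that $n^\rho$-hardness of densest $k$-subgraph implies hardness with exponent $\rho/(2\log_2 6)\approx0.19\rho$. They also gave a 2-approximation for selectivities bounded away from 0 and 1. They gave no approximation algorithm for the general problem, and left selectivities above 1 open.

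We prove the following, for every fixed $\epsilon>0$.

- **Bottleneck metric (Theorem 3.4).** An optimal plan can be found with $O(n^4)$ arithmetic operations. For inputs of polynomial bit length, time $nm^{1+o(1)}\le n^{3+o(1)}$ suffices for accuracy $1+1/\mathrm{poly}(n)$, where $m$ is the size of the precedence graph. A loss of this kind, from rounding logarithms, also occurs in [3, Theorem 3.3].
- **Sum metric, selectivities at most 1 (Theorems 4.4 and 4.6).** There is an $O(n^{1/4+\epsilon})$-approximation. Under the Hypergraph Dense versus Random conjecture there is no $n^{1/4-\epsilon}$-approximation. Under the hypothesis of [3], the hardness exponent improves to $\rho/4-\epsilon$.
- **Sum metric, selectivities at most $1-\eta$ (Theorem 4.7).** For fixed $\eta>0$, the ratio 2 improves to $1+\epsilon$.
- **Sum metric, general selectivities (Theorem 5.6).** Ratio $n$ is achievable and ratio $n^{1-\epsilon}$ is NP-hard. The hardness holds with unit costs and selectivities in $\{\gamma,1/\gamma\}$, for any fixed rational $\gamma>1$.

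Section 2 sets up the model and Section 3 treats the bottleneck metric. Sections 4 and 5 treat the sum metric, first without and then with selectivities above 1. Section 6 concludes.

### 1.1 Related Work

The $O(n^5)$ algorithm also appears in [20]. It computes $O(n^2)$ minimum cuts, so almost-linear flow algorithms alone reduce its time to $n^2m^{1+o(1)}$. We keep its greedy strategy and its cut formulation, which goes back to Picard [17]. We save a further factor of $n$ by arranging the cuts into $n$ monotone sequences, to which parametric flow [8] and decremental flow [2] apply. Deshpande and Hellerstein [5] study a different throughput problem, in which items may follow different orders.

With selectivities at most 1, the sum metric is the problem of sequentially testing a series system; see the survey [23]. We know of no earlier ratio below $\sqrt n$ for general precedence constraints. For the related precedence-constrained min-sum set cover problem with $n$ sets, McClintock, Mestre and Wirth [16] give a $4\sqrt n$-approximation and conditional hardness $n^{1/12-\epsilon}$. Szyfelbein and Dereniowski [21] extend this work with the same exponents. Our exponent $1/4$ comes from the results of Chlamtáč, Dinitz and Makarychev [4] on minimum $k$-union, which we show is equivalent to our problem up to logarithmic factors. Our analysis of greedy blocks follows Feige, Lovász and Tetali [7], as generalized in [11] and used for batched testing in [12]. The approximation scheme uses shifting [13], which Sitters [19] applied to latency problems.

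The first step of Section 5 is a gap construction for monotone circuits. Minimum-weight satisfiability of such circuits was studied by Alekhnovich et al. [1], who amplify gaps by self-composition, and by Dinur and Safra [6]. Umans [22] used dispersers to obtain polynomial gaps for a variant. Marx [15] used a conjunction over hash functions, one of which is injective on a small solution. We use all of these ideas, together with the expanders of Guruswami, Umans and Vadhan [10], fingerprints modulo primes [14], and prefix-by-prefix search in the style of Goldreich and Levin [9]. The step specific to query plans is to simulate and compose such circuits using only selectivities.

## 2. PRELIMINARIES

A query is a set $\mathcal F$ of $n$ operators. Operator $x$ has a rational cost $c_x\ge0$ and a rational selectivity $\sigma_x>0$. The precedence order $\prec$ is reachability in a DAG $\mathcal G$, and $m$ is the number of nodes plus edges of $\mathcal G$. Let $M_x=\{y: y\prec x\}$. A set $S$ is *closed* if $M_x\subseteq S$ for all $x\in S$. We write
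$$R[S]=\prod_{x\in S}\sigma_x,\qquad c(S)=\sum_{x\in S}c_x .$$

A *plan* is a DAG on $\mathcal F$ in which the set $P_x$ of proper ancestors of each $x$ contains $M_x$. Each $P_x$ is closed. The *load* of $x$ is $c_xR[P_x]$. The bottleneck cost of a plan is its largest load, and the sum cost is its total load. As in [3], joining parallel branches is free. We write OPT for the least sum cost.

It is convenient to describe plans without having to check transitivity.

**Definition 2.1. (Schedule).** *A schedule is a linear extension of $\prec$ together with, for each $x$, a closed set $W_x\supseteq M_x$ of operators earlier than $x$. We call $W_x$ the witness of $x$, and $c_xR[W_x]$ its load.*

Every plan gives a schedule with $W_x=P_x$. The converse also holds.

**Lemma 2.2.** *For every schedule there is a plan in which no load is larger.*

**Proof.** Fix the linear order and let $\mathcal W_x$ be the family of possible witnesses of $x$. It is closed under union and intersection, and $R[A\cup B]\,R[A\cap B]=R[A]\,R[B]$. Hence $R$ has a unique inclusion-minimal minimizer $A_x$ in $\mathcal W_x$.

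Suppose $y\in A_x$. Then $A_x\cup A_y\in\mathcal W_x$ and $A_x\cap A_y\in\mathcal W_y$. The first fact gives $R[A_x\cup A_y]\ge R[A_x]$, so $R[A_x\cap A_y]\le R[A_y]$. Minimality gives $A_y\subseteq A_x$. Thus the DAG with edges from $A_x$ to $x$, for all $x$, has $P_x=A_x$. □

## 3. BOTTLENECK COST METRIC

### 3.1 Threshold Algorithm

Let $\lambda^*$ be the least bottleneck cost. For a closed set $S$ and $x\notin S$, define
$$v_x(S)=\min\{c_xR[A] : M_x\subseteq A\subseteq S,\ A\text{ closed}\},$$
with $v_x(S)=\infty$ if $M_x\not\subseteq S$.

**Lemma 3.1.** *For every closed $S\ne\mathcal F$, some $x\notin S$ has $v_x(S)\le\lambda^*$.*

**Proof.** Take the first operator $x\notin S$ in a topological order of an optimal plan. Then $P_x\subseteq S$. □

Algorithm *Sweep*$(\lambda)$ starts with $S=\emptyset$ and repeatedly adds any operator with $v_x(S)\le\lambda$. By Lemmas 2.2 and 3.1, it places all operators if and only if $\lambda\ge\lambda^*$. In that case it yields a plan of cost at most $\lambda$.

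### 3.2 Implementation Using Flows

Let $w_y=\log_2\sigma_y$, and let $D$ be the least integer above $\max_y|w_y|$. For each $x$ we build a network on $\mathcal F\cup\{s,t\}$. Every operator $y$ has an arc $s\to y$ of capacity $D$ and an arc $y\to t$ of capacity $D+w_y$. We add *barrier* arcs of capacity $2nD$:

- $y'\to y$ for every edge $y\to y'$ of $\mathcal G$;
- $s\to y$ for every edge $y\to x$ of $\mathcal G$;
- $y\to t$ for every $y\notin S$.

A cut with source side $\{s\}\cup A$ avoids the barriers exactly when $A$ is closed and $M_x\subseteq A\subseteq S$. Its capacity is then $nD+\sum_{y\in A}w_y<2nD$. So the minimum cut value determines $v_x(S)$.

Adding an operator to $S$ changes each network in just one way: the capacity from one node to $t$ decreases. We can therefore use the following results.

**Fact 3.2** ([8, Section 2]). *Suppose a network with $O(n)$ nodes and $O(m)$ arcs undergoes $O(n)$ on-line decreases in the capacities of arcs into the sink. All the successive minimum cut values can be computed with $O(nm\log(2+n^2/m))$ operations on reals. The same bound holds for one maximum flow.*

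**Fact 3.3** ([2, Theorem 1.6 and Section 1.2], with zero costs). *Suppose a network with $O(m)$ arcs and polynomially bounded integer capacities undergoes $O(m)$ arc deletions or capacity decreases. For a fixed $F$, a deterministic algorithm reports after every update whether an $s$–$t$ flow of value $F$ exists, in total time $m^{1+o(1)}$. The same bound holds for one maximum flow.*

**Theorem 3.4.** *Under the bottleneck metric:*

*(a) An optimal plan can be found with $O(n^2m\log(2+n^2/m))=O(n^4)$ operations on reals.*

*(b) Fix an integer $C\ge1$, and suppose the logarithms of the selectivities and nonzero costs are polynomially bounded in absolute value. A plan of cost at most $(1+n^{-C})\lambda^*$ can be found deterministically in time $nm^{1+o(1)}$.*

**Proof.** (a) Maintain each of the $n$ networks by Fact 3.2, and always add the operator with least $v_x(S)$. By Lemma 3.1, this gives a schedule with all loads at most $\lambda^*$. The set $A_x$ of Lemma 2.2 is the smallest source side of a minimum cut in the network of $x$ at the moment $x$ is added. One maximum flow and a search of its residual graph find this set.

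(b) Multiply all logarithms by $n^{C+2}$ and round them to integers. In the original scale, the logarithm of any nonzero load changes by at most $n^{-C-1}$. An optimal plan for the rounded query is therefore within a factor $2^{2n^{-C-1}}\le1+n^{-C}$ of optimal, for $n\ge2$.

Consider *Sweep*$(2^\ell)$ on the rounded query, where $\ell$ is an integer. Operator $x$ may be added exactly when its minimum cut is smaller than
$$F_x=\min\{2nD,\ nD+\ell-\log_2c_x+1\},$$
where $\log_2 0=-\infty$. This threshold does not depend on $S$. So $n$ copies of the algorithm of Fact 3.3 carry out the sweep in time $nm^{1+o(1)}$. Binary search over $\ell$ takes $O(\log n)$ sweeps, and the plan is extracted as in (a). □

## 4. SUM COST METRIC

In this section all selectivities are at most 1, and we call such a query *selective*. Extra ancestors never raise a load, so we take plans to be linear orders. This is the problem of [3, Definition 4.1]. We relate it in both directions to the following problem.

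**Definition 4.1. (Minimum $k$-Union).** *Given a list of $p$ subsets of a universe $U$ and an integer $k\le p$, choose $k$ of them whose union is smallest.*

The Hypergraph Dense versus Random conjecture [4, Conjecture 1.5] says, informally, that a random uniform hypergraph cannot be efficiently distinguished from one containing a small subhypergraph of slightly lower log-density. We use only its consequence (b) below.

**Fact 4.2** ([4, Theorem 1.6 and Section 1.3]). *Fix $\epsilon>0$.*

*(a) Minimum $k$-union has a polynomial-time $O(p^{1/4+\epsilon})$-approximation.*

*(b) Under the conjecture, it has no polynomial-time $O(p^{1/4-\epsilon})$-approximation, even for sets of a constant size depending on $\epsilon$.*

Our reductions are deterministic. They inherit any randomness used by their subroutines.

### 4.1 Approximation Algorithm

Suppose minimum $k$-union with at most $n$ sets has a $\beta$-approximation. Put $L=\lceil\log_2 4n\rceil$.

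**Lemma 4.3.** *Suppose a selective query with at most $n$ operators has a closed set $O$ with $R[O]\le1/2$. Without knowing $O$, we can find in polynomial time a closed set $B$ with*
$$R[B]\le1-\frac1{16L}\qquad\text{and}\qquad c(B)\le2\beta\,c(O).$$

**Proof.** For $1\le l\le L$, let
$$C_l=\{x:2^{-l}<1-\sigma_x\le2^{1-l}\},\qquad k_l=\lceil2^l/(8L)\rceil .$$
Any set containing $k_l$ members of $C_l$ has combined selectivity at most $e^{-1/(8L)}\le1-1/(16L)$.

For each $l$ and each operator cost $\bar c$, form an instance of minimum $k_l$-union. Its sets are the sets $M_x\cup\{x\}$, for $x\in C_l$, that contain no operator of cost above $\bar c$. Operator $y$ is represented by $\lceil nc_y/\bar c\rceil\le n$ elements, or by none if $c_y=0$. Approximate every instance that has at least $k_l$ sets. Each solution gives a closed set with the required selectivity, and we let $B$ be the cheapest.

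Since $R[O]\le1/2$, we have $\sum_{x\in O}(1-\sigma_x)\ge1/2$. Operators outside all classes contribute at most $1/4$. So some class $C_l$ contributes at least $1/(4L)$, and then $|O\cap C_l|\ge k_l$.

Take this $l$, and let $\bar c$ be the largest cost in $O$. If $\bar c=0$, the solution has cost 0. Otherwise the instance has optimum at most $nc(O)/\bar c+n\le2nc(O)/\bar c$. A set of operators costs at most $\bar c/n$ times its number of elements, so $c(B)\le2\beta c(O)$. □

> **Algorithm *Blocks***
> 1. $S\leftarrow\emptyset$
> 2. while $R[\mathcal F\setminus S]\le1/2$
> 3. &emsp;find $B$ by applying Lemma 4.3 to the query $\mathcal F\setminus S$
> 4. &emsp;append $B$ in a feasible order; $S\leftarrow S\cup B$
> 5. append $\mathcal F\setminus S$ in a feasible order

**Theorem 4.4.** *Algorithm Blocks has ratio at most $64L\beta+2$. Hence, for every fixed $\epsilon>0$, selective queries have a polynomial-time $O(n^{1/4+\epsilon})$-approximation under the sum metric.*

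**Proof.** Let $T(\theta)$ be the least cost of a closed set $O$ such that $R[O]\le\theta$ or $O=\mathcal F$. The function $T$ is nonincreasing. In an optimal order, the operators with $R[P_x]>\theta$ form a prefix, and this prefix is such a set. Hence
$$\mathrm{OPT}=\int_0^1c(\{x:R[P_x]>\theta\})\,d\theta\ \ge\ \int_0^1T(\theta)\,d\theta. \tag{1}$$

Consider one iteration, and put $r=R[S]$ and $r'=R[S\cup B]$. The loop condition says that $R[\mathcal F]\le r/2$, so the set $O$ attaining $T(r/2)$ has $R[O]\le r/2$. The set $O\setminus S$ is closed in the remaining query, and $R[O\setminus S]=R[O\cup S]/r\le1/2$.

Lemma 4.3 now gives $c(B)\le2\beta T(r/2)$ and $r\le16L(r-r')$. The load of the block is at most
$$r\,c(B)\le32L\beta\,(r-r')\,T(r/2)\le32L\beta\int_{r'}^rT(\theta/2)\,d\theta .$$
By (1), all blocks together have load at most $64L\beta\cdot\mathrm{OPT}$.

In Line 5 we have $R[S]<2R[\mathcal F]$. The remaining load is thus at most $2R[\mathcal F]\,c(\mathcal F)\le2\,\mathrm{OPT}$. Blocks are nonempty, so there are at most $n$ iterations. The last claim follows from Fact 4.2(a) with $\epsilon/2$. □

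### 4.2 Hardness of Approximation

We use the two-layer queries of [3], but with general sets in place of edges, and we apply the reduction repeatedly.

**Lemma 4.5.** *Suppose selective queries with at most $n$ operators have a $\beta$-approximation. Then minimum $k$-union with $p+|U|\le n$ has an $O(\beta\log^2n)$-approximation.*

**Proof.** We may assume that $|U|\ge2$, $k\ge1$ and no set is empty. Let $T\ge1$ be the optimum, and put
$$H=\lceil\ln|U|\rceil,\qquad \sigma=\max\{1-H/k,\ 1/|U|\}.$$
Then $\sigma^k\le1/|U|$. Create an operator of cost 1 and selectivity 1 for each element. Create an operator of cost 0 and selectivity $\sigma$ for each set, preceded by its elements. Placing an optimal union first, followed by its $k$ sets, shows that $\mathrm{OPT}\le T+1\le2T$.

Let $k'=\lceil k/(2H)\rceil$. In the approximate order, every element before the $k'$th set has load at least
$$\sigma^{k'-1}\ge1-(k'-1)H/k\ge1/2 .$$
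So the first $k'$ sets have a union of size at most $4\beta T$.

Choose these sets, delete them from the list, and repeat with $k-k'$ in place of $k$. At least $k-k'$ sets of the optimal solution remain, so the optimum does not increase. The process ends after $O(H\log 2k)$ rounds. □

**Theorem 4.6.** *Fix $\epsilon>0$ and consider selective queries under the sum metric.*

*(a) Under the Hypergraph Dense versus Random conjecture, there is no polynomial-time $n^{1/4-\epsilon}$-approximation.*

*(b) If densest $k$-subgraph on $\nu$ vertices cannot be approximated within a factor $\nu^\rho$ in polynomial time, there is no polynomial-time $n^{\rho/4-\epsilon}$-approximation.*

**Proof.** (a) Take the instances of Fact 4.2(b) for $\epsilon/2$. After unused elements are discarded, they have $p+|U|=O(p)$. Lemma 4.5 would approximate them within $O(p^{1/4-\epsilon}\log^2p)$, a contradiction.

(b) Regard the edges of the graph as sets, so that $p+|U|\le\nu^2$. Lemma 4.5 gives the ratio $\beta'=O(\nu^{\rho/2-2\epsilon}\log^2\nu)$. Try each value for the largest number $e^*$ of edges on $k\ge2$ vertices. For the correct value we find $k''\le\beta'k$ vertices spanning at least $e^*$ edges.

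If $k''\le k$ we are done. Otherwise delete vertices of minimum degree until $k$ remain. This keeps at least a fraction $k(k-1)/(k''(k''-1))\ge1/(2\beta'^2)$ of the edges. For large $\nu$ we have $2\beta'^2<\nu^\rho$, a contradiction. □

### 4.3 Algorithm for Special Case

**Theorem 4.7.** *If every selectivity is at most $1-\eta$, a plan of sum cost at most $(1+\epsilon)\mathrm{OPT}$ can be found with $n^{\lceil1/(\epsilon\eta^2)\rceil+O(1)}$ arithmetic operations.*

**Proof.** Put $k=\lceil1/(\epsilon\eta^2)\rceil$ and fix a topological order of $\mathcal G$. Let $S_t$ consist of those $x$ for which every operator of $M_x\cup\{x\}$ has cost at most $t$. Call $\emptyset$ and the sets $S_t$ *checkpoints*. They form a chain of at most $n+1$ closed sets, ending in $\mathcal F$.

A *hop* from a checkpoint $S$ to a larger checkpoint $S'$ first places at most $k$ operators of $S'\setminus S$ in any feasible order. It then places the rest of $S'\setminus S$ in the fixed order. Its load does not depend on how $S$ was ordered. We enumerate all hops and find a cheapest sequence of hops from $\emptyset$ to $\mathcal F$ by a shortest path computation.

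Let $x_1,\dots,x_n$ be an optimal order. Let $O_j=\{x_1,\dots,x_j\}$, and let $t_j$ be the largest cost in $O_j$. Then $O_j\subseteq S_{t_j}$, and
$$\sum_jt_jR[O_j]\le\sum_ic_{x_i}\sum_{j\ge i}R[O_j]\le\frac{\mathrm{OPT}}\eta .$$
So some residue class $I$ modulo $k$ has $\sum_{j\in I}t_jR[O_j]\le\mathrm{OPT}/(\eta k)$.

Follow the optimal order, skipping operators already placed. After each position $j\in I$, insert the missing operators of $S_{t_j}$ in the fixed order. The placed set is then exactly $S_{t_j}$, so the result is a sequence of hops.

An operator that is not inserted keeps all its ancestors, so its load does not grow. The operators inserted after position $j$ have total load at most $t_jR[O_j]\sum_{i\ge0}(1-\eta)^i=t_jR[O_j]/\eta$. The total increase is at most $\mathrm{OPT}/(\eta^2k)\le\epsilon\,\mathrm{OPT}$. □

## 5. SUM COST METRIC WITH GENERAL SELECTIVITIES

We now allow selectivities above 1, so plans are again DAGs. We reduce from 3SAT. Section 5.1 turns a formula into a family of monotone programs. Section 5.2 simulates these programs by operators, in a way that can be composed. Section 5.3 makes all costs equal and bounds the gap.

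### 5.1 From Formulas to Programs

Fix an integer $d\ge3$, and let $\varphi$ be a 3-CNF formula with $\nu\ge2$ variables. Let $h$ be the least power of two with $h\ge(2\nu d)^d$, and let $q$ be the least power of two with $q\ge\nu dh$. Put
$$U=\mathbb F_q^d,\qquad N=|U|,\qquad K=h^d,\qquad\kappa=\nu q .$$
The numbers $N,K,\kappa$ are polynomial in $\nu$. Since $q\le2\nu dh\le h^{1+1/d}$, we have
$$N\le h^{d+1},\qquad\kappa+1\le h^2. \tag{2}$$

Find an irreducible $E\in\mathbb F_2[X]$ of degree $\nu$, which takes deterministic polynomial time [18]. For a bit string $u$ of length at most $\nu$, let $f_u=\sum_iu_iX^{i-1}$ and $f_{u,i}=f_u^{h^i}\bmod E$. For $\tau\in\mathbb F_q$ define
$$\Gamma_\tau(u)=\big(f_{u,0}(\tau),\dots,f_{u,d-1}(\tau)\big)\in U .$$
Because $h$ is a power of two, $\Gamma_\tau$ is $\mathbb F_2$-linear in $u$. The next lemma and its proof are adapted from [10].

**Lemma 5.1.** *Let $Y\subseteq U$ with $|Y|<K$, and let $j\le\nu$. Fewer than $K$ strings $u\in\{0,1\}^j$ satisfy $\Gamma_\tau(u)\in Y$ for all $\tau$.*

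**Proof.** Since $|Y|<h^d$, some nonzero $d$-variate polynomial $Q$ over $\mathbb F_q$, of degree below $h$ in each variable, vanishes on $Y$. For $u$ as in the statement, $Q(f_{u,0},\dots,f_{u,d-1})$ has degree below $\nu dh\le q$ and vanishes on $\mathbb F_q$. It is therefore the zero polynomial.

Evaluate it at a root $\alpha$ of $E$ in the algebraic closure of $\mathbb F_q$. This shows that $f_u(\alpha)$ is a root of $Q(X,X^h,\dots,X^{h^{d-1}})$, a nonzero polynomial of degree below $K$. Since $\alpha$ has degree $\nu$ over $\mathbb F_2$, distinct strings of length $j$ give distinct values $f_u(\alpha)$. □

**Definition 5.2. (Program).** *A program has an ordered list of atoms, one of which is the goal, and a list of rules. A rule has an atom as its head. Its body is a set of earlier atoms and of inputs, which are elements of $U$.*

*Given $Y\subseteq U$, the true inputs are those in $Y$. A rule fires if its whole body is true, and an atom is true if one of its rules fires. The program accepts $Y$ if the goal is true. It cleanly rejects $Y$ if the goal is false and no atom has two firing rules.*

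**Lemma 5.3.** *From $\varphi$ we can construct in polynomial time a family of programs with the following properties.*

*(a) If $\varphi$ is satisfiable, some $Y$ with $|Y|\le\kappa$ is accepted by every program.*

*(b) If $\varphi$ is unsatisfiable, every $Y$ with $|Y|<K$ is cleanly rejected by some program.*

**Proof.** We use *readers*, which scan an assignment one bit at a time, starting in state 0.

- For each $\tau\in\mathbb F_q$, a *field reader* has state $\Gamma_\tau(u)$ after reading the prefix $u$.
- For each clause, a *clause reader* has state 1 if the prefix makes a literal of the clause true, and state 0 otherwise.

In both cases the next state is a function of the position, the current state and the next bit. For field readers this follows from linearity.

We build one program for each of the first $2K^2\nu^2$ primes $p$. The *name* of a string is its value as a binary number, modulo $p$. A *move* of reader $\chi$ at step $j\in\{1,\dots,\nu\}$ is a triple $(v,a,b)$ consisting of a residue, a state and a bit. It leads to the name $v'=2v+b\bmod p$ and to the reader's next state $a'$. The rules are:

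1. $\mathsf{State}(0,\chi,0,0)\leftarrow\emptyset$, for each reader $\chi$.
2. $\mathsf{Ok}(j,\chi,v')\leftarrow\{\mathsf{State}(j-1,\chi,v,a),\ a'\}$, for each move of a field reader. A clause reader has the same rules without the input $a'$, except that those with $j=\nu$ and $a'=0$ are omitted.
3. $\mathsf{Live}(j,v')\leftarrow\{\mathsf{Ok}(j,\chi,v'):\text{all }\chi\}$, for each $j$ and $v'$.
4. $\mathsf{State}(j,\chi,v',a')\leftarrow\{\mathsf{State}(j-1,\chi,v,a),\ \mathsf{Live}(j,v')\}$, for each move of each reader.
5. $\mathsf{Goal}\leftarrow\{\mathsf{Live}(\nu,v)\}$, for each $v$.

The family has polynomial size.

(a) Take a satisfying assignment, and let $Y$ contain $\Gamma_\tau(u)$ for every $\tau$ and every nonempty prefix $u$ of it. Then $|Y|\le\kappa$. By induction on $j$, the $\mathsf{Ok}$, $\mathsf{Live}$ and $\mathsf{State}$ atoms describing its prefix of length $j$ are true in every program. So every goal is true.

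(b) Let $L_0$ contain only the empty string. The *candidates* at step $j$ are the strings $ub$ with $u\in L_{j-1}$ and $b\in\{0,1\}$. A candidate *passes* a field reader if its state lies in $Y$. It passes a clause reader if $j<\nu$ or its state is 1. Let $L_j$ be the set of candidates that pass all readers. Lemma 5.1 gives $|L_j|<K$, and $L_\nu=\emptyset$ because $\varphi$ is unsatisfiable.

At each step there are fewer than $2K^2$ pairs of candidates. The difference of a pair has fewer than $\nu$ prime factors. Hence one of our primes gives distinct names to the candidates within every step. Consider its program. We show by induction that

> $\mathsf{State}(j,\chi,v,a)$ is true if and only if some string in $L_j$ has name $v$ and puts $\chi$ in state $a$.

This holds for $j=0$. Assume it for $j-1$. The moves of $\chi$ at step $j$ that start from a true $\mathsf{State}$ atom are then exactly the moves made by candidates. So at most one of them leads to any given name $v'$. Thus no atom of step $j$ has two firing rules.

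Moreover, $\mathsf{Ok}(j,\chi,v')$ is true exactly when $v'$ names a candidate that passes $\chi$. This candidate is the same for all $\chi$. So $\mathsf{Live}(j,v')$ is true exactly when $v'$ names a member of $L_j$, and Rule 4 completes the induction. Since $L_\nu=\emptyset$, no rule for the goal fires. □

### 5.2 From Programs to Queries

Fix a rational $\gamma>1$. Every selectivity below is $\gamma^{w_x}$ for an integer *weight* $w_x$, and $w(A)=\sum_{x\in A}w_x$. Call a query a *module* if:

- it has a *last* operator, preceded by all the others;
- every closed set has nonnegative weight;
- its total weight is zero.

From outside, a module resembles one operator of selectivity 1. No closed part of it can lower another operator's load.

Let $s\ge N$ be a polynomial upper bound on the combined number of programs, atoms and rules in Lemma 5.3. Let $\Lambda$ be an integer with $\gamma^\Lambda\ge3s+3$, and put
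$$G=2\Lambda s,\qquad B=(s+1)G,\qquad Z=B+\Lambda .$$

Given a module $J$, we build a query $\Phi(J)$. It contains a copy $J_y$ of $J$ for every input $y\in U$, with costs multiplied by $\gamma^{-Z}$. We write $\mathrm{test}(y)$ for the last operator of $J_y$. We add the following *new* operators. The entry precedes every other operator, including those in the copies.

| Operator | Weight | Further prerequisites |
|---|---|---|
| entry | $Z$ | none |
| $\mathrm{shield}(\Pi)$, for each program $\Pi$ | $G$ | none |
| $\mathrm{guard}(g)$, for each atom $g$ of $\Pi$ | $2\Lambda$ | $\mathrm{shield}(\Pi)$ |
| $\mathrm{test}(g)$, for each atom $g$ | $0$ | $\mathrm{guard}(g)$ |
| a signal, for each rule with head $g$ | $-2\Lambda$ | $\mathrm{guard}(g)$ and the tests of the rule's body |
| release | $-Z$ | the tests of all goals |
| exit | makes the total weight 0 | all other operators |

The test of an atom has cost $\gamma^{-Z-G-\Lambda}$. All other new operators have cost $\gamma^{-2Z}$. The idea is that a test is affordable only after a signal cancels its guard. Once all goal tests are placed, the release makes everything else nearly free.

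A closed set meets each copy in a set of nonnegative weight. The same is true for the operators of each program, because the shield outweighs all the signals. Also, the release is preceded by the entry, and the only closed set containing the exit is the whole query. Hence $\Phi(J)$ is a module. The shields and guards have total weight at most $B$, so the exit has weight in $[-B,0]$.

**Lemma 5.4.**

*(a) If $\varphi$ is satisfiable, then $\mathrm{OPT}(\Phi(J))\le(\kappa+1)\max\{1,\mathrm{OPT}(J)\}$.*

*(b) If $\varphi$ is unsatisfiable, then $\mathrm{OPT}(\Phi(J))\ge\min\{\gamma^\Lambda,\ K\cdot\mathrm{OPT}(J)\}$.*

**Proof.** Write $z$ for the release.

(a) Take $Y$ from Lemma 5.3(a). By Lemma 2.2 it suffices to give a schedule. Its order is:

1. the entry, and then the copies $J_y$ with $y\in Y$;
2. for each program, its shield, and then for each true atom in order, its guard, the signal of one firing rule, and its test;
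3. the release;
4. the remaining copies;
5. all remaining operators, in a feasible order.

Inside each copy we use an optimal schedule of $J$.

A closed set that splits no copy has weight at most $Z+B$, and at most $B$ if it contains $z$. For a new operator $x$, the set $M_x$ splits no copy. We choose witnesses as follows.

- In a copy from Step 1, add the entry to each witness. The copy has total load $\mathrm{OPT}(J)$.
- In a copy from Step 4, add $M_z\cup\{z\}$ to each witness. The copy has total load at most $\gamma^{B-Z}\mathrm{OPT}(J)=\gamma^{-\Lambda}\mathrm{OPT}(J)$.
- For a test from Step 2, use the entry, the copies from Step 1, and the operators of its own program placed so far. This set is closed. Each guard in it is cancelled by one signal, so its weight is $Z+G$.
- For a test $x$ from Step 5, use $M_x\cup M_z\cup\{z\}$, of weight at most $B$.
- For any other new operator $x$, use $M_x$, of weight at most $Z+B$.

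Each of the at most $2s+3$ new operators thus has load at most $\gamma^{-\Lambda}$. Since $(N+2s+3)\gamma^{-\Lambda}\le1$, the bound follows.

(b) Consider any plan, and let $Y=\{y\in U:\mathrm{test}(y)\in P_z\}$. For $x\in P_z$ other than the entry, $P_x$ contains the entry but neither the release nor the exit. Identifying each program with its operators, we have
$$w(P_x)=Z+\sum_yw(P_x\cap J_y)+\sum_\Pi w(P_x\cap\Pi), \tag{3}$$
and every term is nonnegative.

If $y\in Y$, then $J_y\subseteq P_z$. The ancestor relation restricted to $J_y$ is a plan for $J$. By (3), this copy has total load at least $\mathrm{OPT}(J)$. So we are done if $|Y|\ge K$.

Otherwise some program $\Pi$ cleanly rejects $Y$. Its goal is false, yet the goal's test lies in $P_z$. Among the false atoms of $\Pi$ whose tests lie in $P_z$, choose $g$ whose test $x$ comes first in a topological order of the plan.

Every test of $\Pi$ in $P_x$ belongs to a true atom, and every input whose test is in $P_x$ belongs to $Y$. Hence every signal of $\Pi$ in $P_x$ belongs to a firing rule. So $P_x$ contains no signal for $g$. For each other atom it contains at most one signal, which is accompanied by its guard. It also contains $\mathrm{shield}(\Pi)$ and $\mathrm{guard}(g)$.

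Thus $w(P_x\cap\Pi)\ge G+2\Lambda$. By (3), the load of $x$ is at least $\gamma^\Lambda$. □

### 5.3 Hardness of Approximation

**Lemma 5.5.** *Suppose every operator $x$ has selectivity $\gamma^{w_x}$ and cost $\gamma^{e_x}$, for integers with $e_x>|w_x|$. Replace $x$ by a chain of unit-cost operators: $e_x$ of selectivity $\gamma$, followed by $e_x-w_x$ of selectivity $1/\gamma$. When $x\prec y$, let the whole chain of $x$ precede that of $y$. The new optimum $\mathrm{OPT}'$ satisfies*
$$\mathrm{OPT}\le\mathrm{OPT}'\le\frac{\gamma+1}{\gamma-1}\,\mathrm{OPT}.$$

**Proof.** Substitute the chains into an optimal plan. The chain of $x$ has weight $w_x$. Summing two geometric series, its load is at most
$$R[P_x]\,\gamma^{e_x}\Big(\frac1{\gamma-1}+\frac\gamma{\gamma-1}\Big).$$
This proves the upper bound.

Conversely, take a plan for the new query. Call the first operator of selectivity $1/\gamma$ in each chain its *peak*. The ancestor relation among the peaks is a plan for the original query; denote its ancestor sets by $P_x$.

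The ancestors of the peak of $x$ meet each chain in a prefix. This prefix has weight $e_x$ in the chain of $x$, at least $w_y$ in the chain of each $y\in P_x$, and at least 0 in any other chain. So the peak has load at least $\gamma^{e_x}R[P_x]$. Summing over the peaks proves the lower bound. □

**Theorem 5.6.** *Under the sum metric with general selectivities, ratio $n$ is achievable in polynomial time. For every fixed $\epsilon>0$ and rational $\gamma>1$, achieving ratio $n^{1-\epsilon}$ is NP-hard, even when all costs are 1 and all selectivities lie in $\{\gamma,1/\gamma\}$.*

**Proof.** A bottleneck-optimal plan can be found in polynomial time [3]. Its sum cost is at most $n\lambda^*\le n\cdot\mathrm{OPT}$.

For hardness, choose $d\ge3$ with $4/(d+2)<\epsilon$. Let $r$ be the least integer with $h^r\ge s^4$. Let $\Lambda$ be the least integer with $\gamma^\Lambda\ge\max\{3s+3,K^r\}$. Since $h^r\le hs^4\le s^5$, both $r$ and $\Lambda$ are $O(\log s)$. Hence $Z=O(s^2\log s)$.

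Let $J^{(0)}$ be a single operator of cost 1 and weight 0, and let $J^{(i)}=\Phi(J^{(i-1)})$. By Lemma 5.4, induction and (2),
$$\mathrm{OPT}(J^{(r)})\le h^{2r}\ \text{ if $\varphi$ is satisfiable},\qquad \mathrm{OPT}(J^{(r)})\ge h^{dr}\ \text{ otherwise}.$$

Each application of $\Phi$ multiplies the number of operators by $N$ and adds at most $2s+3$. So $J^{(r)}$ has at most $(2s+4)N^r$ operators. Their weights lie in $[-Z,Z]$, and their costs are powers of $\gamma$ with exponents in $[-(r+1)Z,0]$.

Multiply all costs by $\gamma^{(r+3)Z}$ and apply Lemma 5.5. Each chain has length $O(rZ)$. For large $\nu$, the number of operators in the final query therefore satisfies
$$n=O(N^rs^3\log^2s)\qquad\text{and hence}\qquad n\le N^rs^4\le h^{(d+2)r}\le s^{5(d+2)} .$$
In particular, the reduction takes polynomial time.

Our bounds on the optimum in the two cases are now separated by a factor of at least
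$$\frac{\gamma-1}{\gamma+1}\,h^{(d-2)r}\ \ge\ \frac{\gamma-1}{\gamma+1}\,n^{1-4/(d+2)} .$$
Since $n\ge N\ge\nu$, this exceeds $n^{1-\epsilon}$ for large $\nu$. The cost of a plan can be computed exactly in polynomial time, so an $n^{1-\epsilon}$-approximation would decide whether $\varphi$ is satisfiable. □

## 6. CONCLUSIONS

The approximability of the sum metric depends sharply on the largest selectivity allowed. If it is a constant below 1, there is an approximation scheme. If it equals 1, the problem is equivalent to minimum $k$-union up to logarithmic factors, and the best exponent is $1/4$ under the Hypergraph Dense versus Random conjecture. If it is any constant above 1, the best exponent is 1 unless P = NP. Under the bottleneck metric, monotone flow computations save a factor of about $n$ over recomputing the cuts.

We have not proved NP-hardness of a polynomial ratio for selective queries. By Theorem 4.4, such a result would carry over to minimum $k$-union. We also leave open whether the bottleneck problem can be solved in time $O(n^{3-\delta})$ for some $\delta>0$.
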